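# Generalized Binary Search And Optimal Search For Convex Object Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrete object localization, a known shape $S\subset\mathbb Z^d$ has been translated to one of $n$ positions, one point of the object has been found, and each test asks whether a chosen grid point belongs to the object. Generalized Binary Search (GBS) is known to use $O(d\log n)$ tests when $S$ is axis-convex and symmetric in every coordinate. We solve the problem for all convex shapes, with no symmetry assumed. Over these shapes, the optimal worst-case query cost is $\log_2 n+2^{\Theta(d)}$, and the worst-case cost of GBS is $2^{\Theta(d)}\log n$. The object can also be located with $2^{O(d)}$ negative answers, whatever its size. This answers a question of Crombez, da Fonseca and Gerard, who proved an $O(\log\log n)$ bound in the plane. The guarantee for GBS extends to unions of convex pieces. Our main tool is a covering theorem for the lattice points of a convex body.

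## 1 Introduction

Generalized Binary Search identifies one of $n$ hypotheses by always performing the test that divides the remaining candidates most evenly (Garey and Graham, 1974). Every method needs $\log n$ binary tests in the worst case, and one would like to know on which problems GBS, or any algorithm, comes close to this bound. Nowak (2011) gave a sufficient condition suited to continuous problems. Mussmann and Liang (2018) introduced the weaker split-neighborly condition to handle discrete ones.

One of their main examples is object localization on the integer grid. They proved an $O(\log n)$ bound for boxes, and an $O(d\log n)$ bound for axis-convex shapes that are invariant under reflection in each coordinate. Both proofs find the position one coordinate at a time, using the symmetry. They do not apply to a general triangle or to a tilted ellipse. Crombez, da Fonseca and Gerard (2020) studied the same problem in the plane under the name Battleship, counting only the tests that miss the object. They showed that $O(\log\log n)$ misses suffice for convex shapes, and asked whether a constant number does.

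This paper determines the cost of localizing an arbitrary convex shape in any dimension, up to the constant in the exponent.

| Worst-case cost | Upper bound, every convex shape | Lower bound, some convex shape |
|---|---|---|
| Queries, best algorithm | $\log n+2^{O(d)}$ | $\log n+2^{d-3}-d$ |
| Queries, GBS | $2^{O(d)}\log n$ | $2^{d-8}\ln n$ |
| Misses, best algorithm | $2^{O(d)}$ | $2^{d-1}$ |

The lower bounds on queries hold for arbitrarily large $n$, with $d\ge3$ in the first row and $d\ge 8$ in the second. So in each fixed dimension the information bound is attainable up to an additive constant, and GBS is within a constant factor of it. That factor is exponential in the dimension. We also prove that every union of $k$ convex pieces is $k^2 2^{O(d)}$-split-neighborly.

The upper bounds come from a geometric theorem. The lattice points of any convex body can be divided into $2^{O(d)}$ parts, each of which can be translated deep inside a centrally symmetric subset of the body that is centered at a lattice point. This supplies the symmetry that the shape itself lacks.

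### 1.1 Notation

We write $\log$ for the binary logarithm and $\ln$ for the natural one. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. A finite set $S\subset\mathbb Z^d$ is *lattice-convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^d$. Lattice translates and intersections of lattice-convex sets are lattice-convex. We write $A-A=\{a-a':a,a'\in A\}$.

## 2 Problem statement

There is a set $\mathcal X$ of tests and a set $\mathcal H$ of $n$ distinct functions $h:\mathcal X\to\{0,1\}$. A deterministic algorithm chooses tests adaptively and observes the answers of an unknown $h^*\in\mathcal H$, until only one hypothesis is consistent with them. We call the answer $1$ a *hit* and the answer $0$ a *miss*. The *query cost* is the worst-case number of tests, and the *miss cost* is the worst-case number of misses.

**Problem 1 (Object localization).** Fix a finite nonempty shape $S\subset\mathbb Z^d$, and let
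$$\mathcal X=\mathbb Z^d,\qquad h_p(x)=\mathbf 1[p+x\in S],\qquad \mathcal H\subseteq\{h_p:p\in S\}.$$

The hidden object is $S-p$, and we identify $h_p$ with the position $p$. The requirement $p\in S$ says that the origin is a known hit. Both earlier papers use this assumption. Without it, finding the first hit can require a linear scan. The miss cost for $\mathcal H=S$ is the *Battleship complexity* of $S$.

Two examples show the range of behavior. If $S$ is an interval in $\mathbb Z$, binary search for its right endpoint takes $\lceil\log n\rceil$ tests, and walking to the right takes one miss. If $\mathcal H=S=\{(i,i^2):1\le i\le n\}$, then no nonzero vector occurs twice as a difference of points of $S$. Each nonzero test is then a hit for at most one position, and $n-1$ tests are needed.

## 3 General analysis

### 3.1 Splits

The *split constant* of a test on a set $V\subseteq\mathcal H$ is the fraction of $V$ that gives the less common answer. GBS picks a test with the largest split constant on the current candidates. Our results hold for every way of breaking ties. We use two simple facts.

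* **(S1)** If $|V|\ge2$, some test has split constant at least $1/|V|$ on $V$, because the hypotheses are distinct.
* **(S2)** If every $V$ with $|V|\ge2$ has a test with split constant at least $\beta$, then GBS has query cost at most $\lceil\beta^{-1}\ln n\rceil$.

### 3.2 Earlier work: split-neighborly problems and Battleship

**Definition 3.1 (Mussmann and Liang, 2018).** Let $\Delta(x,x')$ be the set of hypotheses with $h(x)=0$ and $h(x')=1$. Draw an arc from $x$ to $x'$ if every subset of $\Delta(x,x')$ with at least two elements has a test with split constant at least $\alpha$. The problem is *$1/\alpha$-split-neighborly* if this directed graph is strongly connected.

A problem has *coherence* at least $c$ if there is a distribution on tests under which every hypothesis gives each answer with probability at least $c$.

**Theorem 3.1 (Mussmann and Liang, 2018).** *On a $1/\alpha$-split-neighborly problem with coherence at least $c$, GBS has query cost $O(\max(1/\alpha,1/c)\log n)$. Object localization is $4$-split-neighborly for axis-symmetric boxes, and $(4d+1)$-split-neighborly for bounded, axis-symmetric, axis-convex shapes.*

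**Theorem 3.2 (Crombez, da Fonseca and Gerard, 2020).** *A lattice-convex set of $n$ points in $\mathbb Z^2$ has Battleship complexity $O(\log\log n)$.*

Both bounds are obtained by shrinking the candidate set in a number of rounds that grows with $n$. We will instead find a bounded number of one-dimensional searches, chosen in advance, that nearly determine the hypothesis.

### 3.3 Resolvable problems

**Definition 3.2 (Chain).** A sequence of tests $x_0,x_1,\dots$ is a *chain* if every hypothesis with $h(x_0)=1$ answers $1$ on a finite initial segment of the sequence and $0$ on all later tests. The *exit time* of $h$ is $\rho(h)=\min\{t\ge0:h(x_t)=0\}$.

**Definition 3.3 (Resolvable).** A problem is *$R$-resolvable* if it has a family of at most $R$ chains such that each vector of exit times is shared by at most $R$ hypotheses.

**Theorem 3.3.** *Suppose that a problem is $R$-resolvable.*

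1. *GBS has query cost at most $\lceil 6R\ln n\rceil$.*
2. *For every probability distribution $\mu$ with full support on $\mathcal H$, some algorithm uses at most $\log(1/\mu(h^*))+4R$ queries for every $h^*$. In particular, the optimal query cost is at most $\log n+4R$.*
3. *Some algorithm has miss cost at most $2R$.*

An exit time can be certified by three tests, found by weighted binary search, or found with one miss by walking along the chain. These observations give the three parts. The proof is in Section 6.1.

### 3.4 Symmetric cores

For a point $y$ in a convex set $K$, define the *symmetric core*
$$M_K(y)=(K-y)\cap(y-K).$$
The set $y+M_K(y)$ is the largest subset of $K$ that is symmetric about $y$. It is also known as the Macbeath region of $y$ (Macbeath, 1952).

A convex body in $\mathbb R^d$ can be covered by $2^{O(d)}$ translates of the core at its centroid. This follows from an inequality of Milman and Pajor (2000). We need the center to be a lattice point, and then a single core is not enough. For example,
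$$S=\{(j,0,0):0\le j\le \ell\}\cup\{(0,j,1):0\le j\le\ell\}$$
is lattice-convex, but the core at each of its points is parallel to one of the two segments. Covering the other segment takes $\ell+1$ translates of that core. The following theorem shows that boundedly many centers always suffice.

**Theorem 3.4 (Covering by symmetric cores).** *There is an integer $N_d=2^{O(d)}$ with the following property. Every nonempty lattice-convex set $S\subset\mathbb Z^d$, with $K=\operatorname{conv}(S)$, has a partition into at most $N_d$ parts such that each part $A$ satisfies*
$$A-A\ \subseteq\ \tfrac19M_K(y)\ \cap\ 2\mathbb Z^d\qquad\text{for some }y\in S. \tag{1}$$

The proof, in Section 6.2, has three steps. First, any distribution on $S$ has a portion of mass $2^{-d}$ whose mean $y$ is a lattice point. Second, by fitting a log-concave density to that portion, we show that a small translate of $M_K(y)$ captures a $2^{-O(d)}$ fraction of it. Third, duality and an $\varepsilon$-net turn this statement about distributions into a partition.

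**Corollary 3.1.** *For every part $A$ with $|A|\ge2$, there is a nonzero $u\in\mathbb Z^d$ with $A+u\subseteq S$.*

*Proof.* Choose $a\in A$ with $a\ne y$, and let $u=y-a$. Then $A+u\subseteq y+(A-A)\subseteq K$, and all points of $A+u$ are lattice points. ∎

If $|S|\ge2$, a singleton part can also be moved within $S$. So every lattice-convex set with at least two points is covered by $2^{O(d)}$ nonzero lattice translates of itself.

## 4 Application of analysis

We apply Theorem 3.4 to a convex object of known shape, to a convex object from a list of shapes, and to a union of convex pieces.

### 4.1 Convex objects

A *ray* is a sequence of tests $x_t=a+tu$, $t=0,1,\dots$, with $a,u\in\mathbb Z^d$ and $u\ne0$. A lattice-convex object meets a ray in a finite set of consecutive terms, so every ray is a chain.

**Lemma 4.1.** *Let $S$ be lattice-convex with $K=\operatorname{conv}(S)$, and let $A\subseteq S$ satisfy (1). There are at most $9^d$ rays such that any two positions in $A$ have different exit times on one of them.*

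The rays all start near $y$ in the frame of the shape. Two positions that differ by $2w$ are separated by a ray whose step is close to $w$ in direction and no longer than $w$. Starting near the center of the core forces this ray to cross the boundary at a good angle, so the two positions exit at least one step apart. The proof is in Section 6.3.

**Theorem 4.1.** *Object localization with a lattice-convex shape is $R_d$-resolvable, where $R_d=9^dN_d=2^{O(d)}$. Consequently:*

1. *GBS has query cost $2^{O(d)}\log n$.*
2. *The optimal query cost is at most $\log n+2^{O(d)}$. Under any prior, the optimal expected number of queries is at most the entropy plus $2^{O(d)}$.*
3. *The Battleship complexity is $2^{O(d)}$.*

*Proof.* Take the rays of Lemma 4.1 for every part in Theorem 3.4. Positions with the same exit times lie in different parts, so there are at most $N_d$ of them. Now apply Theorem 3.3. ∎

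For $d=2$, part 3 gives a positive answer to Question 4 of Crombez, da Fonseca and Gerard (2020). All three bounds have the right form.

**Theorem 4.2.** *There are instances of object localization in $\mathbb Z^d$ with lattice-convex shapes on which:*

1. *GBS has query cost at least $2^{d-7}\ln(n/4^d)$, for every $d\ge8$ and arbitrarily large $n$;*
2. *every algorithm has query cost at least $\log n+2^{d-3}-d$, for every $d\ge3$ and arbitrarily large $n$;*
3. *every algorithm has miss cost at least $2^{d-1}$, for every $d \ge 1$.*

The constructions are in Section 6.4. In the first, the best algorithm pays an exponential cost once, while GBS pays one each time the number of candidates is halved.

### 4.2 Convex objects of unknown shape

**Problem 2 (Recognition and localization).** Fix $m$ lattice-convex shapes in $\mathbb Z^d$. Each hypothesis is the indicator of a lattice translate of one of them, and every such translate contains the origin.

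This covers, for instance, an object with finitely many possible orientations or sizes.

**Corollary 4.1.** *Problem 2 is $mR_d$-resolvable. GBS has query cost $m2^{O(d)}\log n$, the optimal query cost is at most $\log n+m2^{O(d)}$, and the optimal miss cost is at most $m2^{O(d)}$.*

*Proof.* Use the rays for all $m$ shapes together. Each ray is a chain for every lattice-convex object. A vector of exit times leaves at most $N_d$ positions for each shape. ∎

### 4.3 Unions of convex pieces

Rays need not be chains for a nonconvex shape. Nevertheless, Corollary 3.1 is enough to guarantee good splits. The pieces below may overlap or be far apart.

**Theorem 4.3.** *Let $S\subset\mathbb Z^d$ be a union of $k$ lattice-convex sets, and let $\alpha=1/(4k^2N_d)$. If $V\subset\mathbb Z^d$ is a finite set of at least two positions with a common hit, then some test has split constant at least $\alpha$ on $V$. Hence object localization for $S$ is $k^22^{O(d)}$-split-neighborly, and GBS has query cost $k^22^{O(d)}\log n$ on Problem 1.*

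*Proof.* Write $S=S_1\cup\dots\cup S_k$, and suppose that every split constant on $V$ is below $\alpha$. Let $T$ be the set of tests that are hits for at least an $\alpha$ fraction of $V$. Each test in $T$ is then a hit for more than a $1-\alpha$ fraction. The set $T$ is finite, and it contains the common hit. Let $t$ and $t'$ be its largest and smallest elements in lexicographic order.

At least half of the positions $p\in V$ satisfy both $p+t\in S$ and $p+t'\in S$. These positions lie in the $k^2$ lattice-convex sets
$$P_{ij}=(S_i-t)\cap(S_j-t').$$
Partition each nonempty $P_{ij}$ by Theorem 3.4. Some part $A$ of some $P_{ij}$ contains at least $|V|/(2k^2N_d)=2\alpha|V|$ points of $V$.

If $|A|=1$, then $1/|V|\ge2\alpha$, which contradicts (S1). Otherwise Corollary 3.1 gives $u\ne0$ with $A+u\subseteq P_{ij}$. Both $t+u$ and $t'+u$ are then hits for every position in $A$, so both belong to $T$. If $u$ is lexicographically positive, this contradicts the choice of $t$. If it is negative, this contradicts the choice of $t'$.

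Every subset of $\Delta(x,x')$ has the common hit $x'$, so the graph in Definition 3.1 is complete. In Problem 1 the origin is a common hit for all hypotheses, so (S2) gives the bound for GBS. ∎

Together with Theorem 3.1, this also covers hypothesis sets with no common hit, provided that they have positive coherence.

## 5 Discussion and related work

General results compare GBS with the best algorithm up to a factor that grows with $n$ (Kosaraju, Przytycka and Borgstrom, 1999; Dasgupta, 2004; Li, Liang and Mussmann, 2020). They do not give an $O(\log n)$ query cost, even when the optimum is known to be logarithmic. The passage from short certificates to good splits in Theorem 3.3 is the standard majority argument (Hegedüs, 1995), which Mussmann and Liang (2018) also use. The new work lies in finding the rays.

Locating a known shape by probing has a long history in computational geometry. Arkin et al. (1993) study decision trees of point probes, and Freimer et al. (1995) study finger probes, which report the exact point where a ray meets the boundary. Walking along lattice rays until a miss is the basic step of Crombez, da Fonseca and Gerard (2020). They also observe that three exact ray probes suffice for a continuous convex shape in the plane. On a lattice, rounding can hide the difference between two positions, and there may be few short directions to choose from.

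The covering statement after Corollary 3.1 is a lattice relative of Hadwiger's covering problem. In the continuous problem, a $2^{O(d)}$ bound follows from the difference body inequality (Rogers and Shephard, 1957; Rogers and Zong, 1997). The direct discrete analogue of that inequality is false: the example in Section 3.4 has $|S|=2(\ell+1)$ and $|S-S|\ge(\ell+1)^2$. Alonso-Gutiérrez, Lucas and Yepes Nicolás (2021) prove discrete versions in which the body is enlarged by a cube. We cannot enlarge the shape in our setting. Arya, da Fonseca and Mount (2023) use coverings by Macbeath regions to approximate convex bodies, with centers that need not be lattice points.

Several steps in our proofs adapt known ideas.

* Lemma 6.1 uses the parity argument behind the lattice Helly theorem of Doignon (1973), and is related to integer centerpoints (Basu and Oertel, 2017).
* The density in Lemma 6.2 is an approximate log-concave projection in the sense of Dümbgen, Samworth and Schuhmacher (2011). The second step of that lemma is a functional form of the Milman–Pajor inequality, proved by an entropy argument like that of Huang, Slomka, Tkocz and Vritsiou (2022).
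* Rounding a fractional cover with an $\varepsilon$-net is due to Brönnimann and Goodrich (1995).
* The lower bound for GBS embeds a version of the classical bad example for greedy set cover (Johnson, 1974) in a convex shape.

Some questions remain. The bases of our exponentials are far apart: the lower bounds have base $2$, while the proof gives $R_d\le\operatorname{poly}(d)\,33300^d$. For axis-symmetric shapes, Theorem 3.1 gives GBS a much better dependence on $d$. We bound queries only, and do not give an efficient construction of the rays. For unions, we do not know whether $k^2$ can be replaced by $k$, or whether the additive query bound and the bounded miss cost still hold.

## 6 Appendix

### 6.1 Resolvability proofs

*Proof of Theorem 3.3.*

**Part 1.** Let $\beta=1/(6R)$, and suppose that some $V$ with $|V|\ge2$ has no test with split constant at least $\beta$. Every test then has a majority answer, and less than a $\beta$ fraction of $V$ disagrees with it.

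For a given chain, let $t$ be the first index with majority answer $0$. This index exists: if the majority answer at $x_0$ is $1$, the hypotheses in that majority all answer $0$ at large indices. A hypothesis that agrees with the majority at $x_0,x_{t-1},x_t$ has exit time $t$. When $t=0$, agreement at $x_0$ is enough.

By a union bound, at least a $1-3R\beta=1/2$ fraction of $V$ has the same vector of exit times. Hence $|V|\le2R$, and (S1) gives a split constant of at least $1/(2R)$. This is a contradiction, so (S2) applies with $\beta=1/(6R)$.

**Part 2.** We use the following result of Gilbert and Moore (1959). Given positive probabilities $w_i$ on a finite ordered set, there is a tree of threshold comparisons that identifies element $i$ in at most $\log(1/w_i)+2$ comparisons.

Process the chains in order. Let $V_j$ be the set of hypotheses that have the same exit times as $h^*$ on the first $j$ chains, with $V_0=\mathcal H$. On chain $j$, first query $x_0$. If it is a miss, the exit time is $0$. Otherwise, querying $x_t$ decides whether $\rho(h^*)>t$. Use the Gilbert–Moore tree for the distribution of $\rho$ under $\mu$, conditioned on $V_{j-1}$ and on $h(x_0)=1$. The true exit time has conditional probability at least $\mu(V_j)/\mu(V_{j-1})$. So chain $j$ costs at most
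$$3+\log\frac{\mu(V_{j-1})}{\mu(V_j)}$$
queries. These costs sum to at most $3R+\log(1/\mu(h^*))$. At most $R$ candidates remain, and by (S1) another $R-1$ queries identify $h^*$.

**Part 3.** Walk along each chain until its first miss. Then separate the remaining candidates with at most $R-1$ queries. ∎

### 6.2 Symmetric core proofs

#### 6.2.1 A portion with an integer mean

**Lemma 6.1.** *Let $\mu$ be a probability distribution on a lattice-convex set $S\subset\mathbb Z^d$. There is a probability distribution $\nu\le2^d\mu$ whose mean belongs to $S$.*

*Proof.* Consider the joint distributions of pairs $(X,Y)\in S\times S$ with $X\sim\mu$ and $\mathbb E[X\mid Y]=Y$. They form a compact polytope, which is nonempty because $Y=X$ is allowed. Choose one that minimizes $\mathbb E|Y|^2$. Let $\nu_y$ be the law of $X$ given $Y=y$.

Suppose that two distinct values $y,y'$ of $Y$ are congruent modulo $2$, and that both have probability at least $\eta>0$. Their midpoint $y''$ belongs to $S$. Remove the measure $\eta\nu_y$ from the event $Y=y$, remove $\eta\nu_{y'}$ from the event $Y=y'$, and assign both to the event $Y=y''$. The marginal of $X$ and the conditional mean constraints are preserved. By strict convexity $\mathbb E|Y|^2$ decreases, which is a contradiction.

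So $Y$ takes at most $2^d$ values, and one value $y$ has probability at least $2^{-d}$. Take $\nu=\nu_y$. ∎

#### 6.2.2 The core at the mean

**Lemma 6.2.** *Let $\nu$ be a finitely supported probability distribution on $\mathbb R^d$ with mean $y$, and let $K$ be a convex set containing its support. For every $q\ge1$, there is a point $z$ with*
$$\nu\big(z+\tfrac1qM_K(y)\big)\ \ge\ \big(25(q+1)\big)^{-d}.$$

We first record two standard facts. For a continuous convex function $\psi$ on a convex body $L\subset\mathbb R^d$, let $Z_\psi=\int_Le^{-\psi}$. If $\psi$ has minimum $0$, attained at $x_0$, then $\psi(x_0+s(x-x_0))\le s\psi(x)$ for $0<s\le1$. A change of variables gives
$$Z_{s\psi}\le s^{-d}Z_\psi. \tag{2}$$
Differentiate at $s=1$, and then allow an arbitrary minimum by adding a constant. This shows that a random point $U$ with density $e^{-\psi}/Z_\psi$ satisfies
$$\mathbb E\psi(U)\le d+\min\psi. \tag{3}$$
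Next, let $W$ be a random point of $L$ with a bounded density $f$, and let $\operatorname{Ent}(W)=-\int f\ln f$. Since relative entropy is nonnegative,
$$\operatorname{Ent}(W)\le\mathbb E\psi(W)+\ln Z_\psi. \tag{4}$$

*Proof of Lemma 6.2.* Shrinking $K$ only shrinks the core, so assume that $K$ is the convex hull of the support. The claimed bound is stronger in lower dimension and trivial for a point. We may therefore pass to the affine hull and assume that $K$ is full-dimensional, with $d\ge1$. Translate so that $y=0$. Then $0$ is interior to $K$, and the core is $M=K\cap-K$. Let $X\sim\nu$.

**Step 1: fitting a log-concave density.** For continuous convex $\phi$ on $K$, define
$$J(\phi)=\mathbb E\phi(X)+\ln Z_\phi.$$
Adding a constant to $\phi$ does not change $J$.

The functional $J$ is bounded below. Indeed, suppose that $\min\phi=0$ and $\max\phi=b$. The maximum is attained at a vertex of $K$, so $\mathbb E\phi(X)\ge\nu_{\min}b$, where $\nu_{\min}$ is the smallest positive atom of $\nu$. Also $\phi\le1$ on the copy of $K$ scaled by $1/(1+b)$ about a minimizer of $\phi$. Hence
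$$J(\phi)\ge\nu_{\min}b-1-d\ln(1+b)+\ln\operatorname{vol}K,$$
and the right side is bounded below for $b\ge0$.

Choose $\phi$ with $J(\phi)\le\inf J+1/20$. Adding a linear function $\langle\theta,\cdot\rangle$ does not change $\mathbb E\phi(X)$, because $\mathbb EX=0$. The function $\theta\mapsto\ln Z_{\phi+\langle\theta,\cdot\rangle}$ tends to infinity with $|\theta|$, because $0$ is interior to $K$. Add the linear function that minimizes it, and then normalize so that $\min\phi=0$. This does not increase $J$.

Write $Z=Z_\phi$, and let $Y$ have density $e^{-\phi}/Z$. The first-order condition in $\theta$ says that $\mathbb EY=0$. By Jensen's inequality and (3),
$$\phi(0)\le\mathbb E\phi(Y)\le d. \tag{5}$$
By (2),
$$J(\phi)-\tfrac1{20}\le J(\phi/2)\le\tfrac12\mathbb E\phi(X)+\ln Z+d\ln2.$$
Rearranging gives
$$\mathbb E\phi(X)\le2d\ln2+\tfrac1{10}\le\tfrac32d. \tag{6}$$

**Step 2: the symmetric part of the density.** Set $\phi=+\infty$ outside $K$, and let
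$$g(w)=\int e^{-\phi(w+u)-\phi(w-u)}\,du.$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ln g$ is concave. If $Y'$ is an independent copy of $Y$, then $W=(Y+Y')/2$ has mean $0$ and density $2^dg/Z^2$. By (4), convexity and (5), we have $\operatorname{Ent}(W)\le d+\ln Z$. Jensen's inequality now gives
$$\ln g(0)\ge\mathbb E\ln g(W)=2\ln Z-d\ln2-\operatorname{Ent}(W)\ge\ln Z-d\ln(2e). \tag{7}$$

**Step 3: smoothing $X$.** Let $\psi(u)=\phi(u)+\phi(-u)$ on $M$. Then $\psi\ge0$ and $Z_\psi=g(0)$. Let $U$ have density $e^{-\psi}/g(0)$ on $M$, independently of $X$. Since $U$ is symmetric, (3) and (5) give
$$2\,\mathbb E\phi(U)=\mathbb E\psi(U)\le d+\psi(0)\le3d.$$
The point $W'=(qX+U)/(q+1)$ lies in $K$. By convexity and (6), $\mathbb E\phi(W')\le\frac32d$. So (4) gives
$$\operatorname{Ent}(W')\le\tfrac32d+\ln Z. \tag{8}$$

Let $\sigma=\max_z\nu(z+M/q)$. The maximum exists because $\nu$ has finite support. The density of $U$ is at most $\mathbf 1_M/g(0)$. Hence the density of $W'$ at any point $\zeta$ is at most
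$$\frac{(q+1)^d}{g(0)}\Pr\big[(q+1)\zeta-qX\in M\big]\le\frac{(q+1)^d\sigma}{g(0)}.$$
Therefore $\operatorname{Ent}(W')\ge\ln g(0)-d\ln(q+1)-\ln\sigma$. Combining this with (7) and (8) yields
$$\sigma\ge\big(2e^{5/2}(q+1)\big)^{-d}.$$
Since $2e^{5/2}<25$, the lemma follows. ∎

#### 6.2.3 From distributions to a partition

We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Matoušek, 2002, Chapter 10). Suppose that a set system on a finite probability space has VC dimension at most $v$, where $v\ge2$, and that $0<\varepsilon\le1/2$. Then some $O(v\varepsilon^{-1}\log(1/\varepsilon))$ elements together meet every set of measure at least $\varepsilon$.

*Proof of Theorem 3.4.* Let $\varepsilon=1850^{-d}$. Apply Lemma 6.1 and then Lemma 6.2 with $q=36$. For every distribution $\mu$ on $S$, we obtain $y\in S$ and $z\in\mathbb R^d$ with
$$\mu\big(z+\tfrac1{36}M_K(y)\big)\ge2^{-d}(25\cdot37)^{-d}=\varepsilon. \tag{9}$$

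We next replace each core $M=M_K(y)$ by a polytope with few facets. Let $E$ be the linear span of $M$, with the norm whose unit ball is $M$. A maximal $\frac12$-separated subset $\Theta$ of the dual unit sphere has at most $5^d$ elements, by a volume argument. Set
$$\widetilde M=\{u\in E:\theta(u)\le1\text{ for all }\theta\in\Theta\}.$$
Every $u\in\widetilde M$ satisfies $\|u\|\le1+\|u\|/2$, so $M\subseteq\widetilde M\subseteq2M$. The set $\widetilde M$ is an intersection of at most $5^d+2d\le7^d$ closed halfspaces of $\mathbb R^d$.

Call each set $P=z+\frac1{36}\widetilde M$ a *tile*. It satisfies $P-P\subseteq\frac19M_K(y)$ for its associated $y\in S$. Let $\mathcal P$ be a finite family containing one tile for each possible intersection $P\cap S$. By (9), every distribution on $S$ gives mass at least $\varepsilon$ to some tile in $\mathcal P$. By the minimax theorem, there is a distribution on $\mathcal P$ under which each set
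$$\mathcal P_p=\{P\in\mathcal P:p\in P\},\qquad p\in S,$$
has measure at least $\varepsilon$.

The points of $\mathbb R^d$ have at most $\sum_{i\le d}\binom si\le(s+1)^d$ membership patterns in any $s$ closed halfspaces. If the sets $\mathcal P_p$ shatter $v$ tiles, it follows that $2^v\le(v7^d+1)^d$, and so $v=O(d^2)$. The $\varepsilon$-net theorem now gives $O(d^3\,1850^d)$ tiles that cover $S$.

Assign each point of $S$ to one of these tiles that contains it, and split each resulting class by residue modulo $2$. This produces $O(d^3\,3700^d)$ parts, each satisfying (1). ∎

### 6.3 Convex object localization

*Proof of Lemma 4.1.* If $|A|\le1$, no rays are needed. Otherwise let $M=M_K(y)$, let $E$ be its linear span, and let $K_0=(K-y)\cap E$. Then $K_0\cap-K_0=M$, and the origin is interior to $K_0$ within $E$. Let $\gamma$ be the gauge of $K_0$. It is sublinear, and
$$\|v\|=\max\big(\gamma(v),\gamma(-v)\big)$$
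is the norm on $E$ with unit ball $M$. For a lattice vector $v\in E$, we have $y+v\in S$ exactly when $\gamma(v)\le1$. Write $\hat v=v/\|v\|$.

**Choosing the rays.** Let
$$D=\{w\ne0:\ 2w\in A-A,\ \gamma(w)=\|w\|\}.$$
By (1), $D$ consists of lattice vectors in $E$. Go through $D$ in nondecreasing order of norm. Keep a vector $w$ if $\|\hat w-\hat u\|>1/4$ for every vector $u$ kept so far. The balls of radius $1/8$ about the normalized kept vectors are disjoint and lie in a ball of radius $9/8$. So at most $9^d$ vectors are kept. For every $w\in D$, some kept vector $u$ satisfies
$$\|u\|\le\|w\|,\qquad\|\hat u-\hat w\|\le\tfrac14. \tag{10}$$
Fix $p_0\in A$. For each kept $u$, use the ray $x_t=y-p_0+tu$.

**Separating two positions.** Take two distinct positions in $A$. Since $\|w\|$ equals $\gamma(w)$ or $\gamma(-w)$ for every $w$, we can name them $p$ and $p'=p+2w$ with $w\in D$. Choose $u$ as in (10). Let $b=p-p_0$, so that $\|b\|\le1/9$ and $p+x_s=y+b+su$ for all $s$.

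Let $t$ be the exit time of $p$ on this ray, and let $v=b+tu$. Then $\gamma(v)>1$. Since $\gamma(b)\le1/9$, we have $t\ge1$ and
$$t\|u\|\ge\gamma(v)-\gamma(b)>\tfrac89. \tag{11}$$
Choose a linear functional $\theta$ on $E$ with $\theta\le\gamma$ and $\theta(v)=\gamma(v)$. It satisfies $|\theta(\cdot)|\le\|\cdot\|$. Using $\gamma(u)=\|u\|$ and (11), we get
$$t\,\theta(u)=\gamma(v)-\theta(b)\ \ge\ t\gamma(u)-\gamma(-b)-\theta(b)\ \ge\ t\|u\|-\tfrac29\ \ge\ \tfrac34\,t\|u\|.$$
Thus $\theta(\hat u)\ge3/4$, and (10) gives $\theta(\hat w)\ge1/2$. It follows that
$$\theta(2w)\ge\|w\|\ge\|u\|\ge\theta(u).$$
Now $p'+x_{t-1}=y+(v+2w-u)$, and
$$\gamma(v+2w-u)\ge\theta(v)+\theta(2w)-\theta(u)\ge\theta(v)>1.$$
So $x_{t-1}$ is a miss for $p'$. The exit time of $p'$ is at most $t-1$, while that of $p$ is $t$. ∎

### 6.4 Necessity of dependencies

Gerencsér and Harangi (2019) proved that $\mathbb R^m$ contains a set $B$ of $2^{m-1}+1$ points, any three of which form an acute triangle. This condition is open and invariant under scaling, so we may take $B\subset\mathbb Z^m$.

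For distinct $a,a'\in B$, the functional $\langle a-a',\cdot\rangle$ has its unique maximum over $\operatorname{conv}(B)$ at $a$, and its unique minimum at $a'$. In particular, every point of $B$ is a vertex of $\operatorname{conv}(B)$. Moreover,
$$\text{for each }x\ne0,\text{ at most one }a\in B\text{ has }a+x\in\operatorname{conv}(B). \tag{12}$$
Indeed, two such points $a,a'$ would give both $\langle a-a',x\rangle<0$ and $\langle a-a',x\rangle>0$.

We write $B=\{a_1,\dots,a_c\}$, and prove the parts of Theorem 4.2 from the simplest to the hardest. The test $0$ is always a hit and carries no information.

#### 6.4.1 Misses

Take $m=d$ and $\mathcal H=S=\operatorname{conv}(B)\cap\mathbb Z^d$. An adversary answers $0$ to each nonzero test for as long as two points of $B$ remain candidates. By (12), each such answer removes at most one point of $B$. Every algorithm therefore incurs at least $c-1=2^{d-1}$ misses. This proves part 3. ∎

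#### 6.4.2 Optimal query cost

Take $m=d-2$, so that $c=2^{d-3}+1$. For any $\ell\ge1$, let
$$\mathcal H=\{(a_i,\ j(1,i)):1\le i\le c,\ 0\le j<\ell\},\qquad S=\operatorname{conv}(\mathcal H)\cap\mathbb Z^d.$$
Then $n=c\ell$. Call the positions with a fixed $i$ a *row*.

A nonzero test $(x,u)\in\mathbb Z^m\times\mathbb Z^2$ has hits in at most one row. For $x\ne0$, this follows from (12). For $x=0$, note that $a_i$ is a vertex of $\operatorname{conv}(B)$, so the fiber of $\operatorname{conv}(\mathcal H)$ above $a_i$ lies on a line with direction $(1,i)$. A hit in row $i$ then requires $u$ to be parallel to $(1,i)$.

The adversary answers $0$ to the first $c-1$ nonzero tests. Before each of them, at least two whole rows remain, so the algorithm cannot stop. Afterwards one whole row remains, which takes at least $\log\ell$ further tests. The total is at least
$$c-1+\log\ell=\log n+2^{d-3}-\log c\ \ge\ \log n+2^{d-3}-d.$$
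This proves part 2. ∎

#### 6.4.3 Query cost of GBS

Take $m=d-6$, so that $c=2^{d-7}+1\ge3$. Define $L_0=0$ and
$$\ell_g=\Big\lfloor\frac{L_{g-1}}{c-1}\Big\rfloor+1,\qquad L_g=L_{g-1}+\ell_g.$$
The sequence $\ell_g$ is nondecreasing, and
$$L_g<c\ell_g\quad(g\ge1),\qquad\ell_g\le L_g/2\quad(g\ge2). \tag{13}$$

Fix any $G\ge2$. For $1\le i\le c$, $1\le g\le G$ and $0\le j\le\ell_g$, define
$$p_{i,g,j}=\big(a_i,\ (g,g^2,ig,ig^2),\ j(1,g)\big)\in\mathbb Z^m\times\mathbb Z^4\times\mathbb Z^2.$$
Let $S$ be the set of lattice points in the convex hull of all these points. Let $\mathcal H$ consist of the $p_{i,g,j}$ with $j<\ell_g$, so that $n=cL_G$. A *row* is the set of hypotheses with a fixed $i$. A *column* is the set with a fixed $g$, and its *length* is $\ell_g$.

Consider a nonzero test $(x,w,u)$.

* If $x\ne0$, it has hits in at most one row, by (12).
* If $x=0$ and $w\ne0$, a hit in row $i$ requires $w\in\Pi_i=\{(v,iv):v\in\mathbb R^2\}$. This is because $a_i$ is a vertex, so every point of $S$ above $a_i$ has its second block in $\Pi_i$. These planes meet pairwise only at the origin, so the test has hits in at most one row.
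* If $x=0$ and $w=0$, a hit in column $g$ requires $u$ to be parallel to $(1,g)$. This is because the points $(g,g^2)$ are in convex position, so the fiber of $\operatorname{conv}(S)$ above $(a_i,(g,g^2,ig,ig^2))$ is the segment from $0$ to $\ell_g(1,g)$. The test therefore has hits in at most one column.

The test $(0,0,(1,g))$ is a hit on all of column $g$.

Suppose that the candidates consist of $r\ge2$ whole columns, with lengths $\ell_1,\dots,\ell_r$. There are $cL_r$ candidates. A test confined to one row has at most $L_r$ hits. A test confined to one column has at most $c\ell_r$ hits, with equality exactly when it is a hit on a whole column of the greatest length. By (13),
$$L_r<c\ell_r\le cL_r/2.$$
So GBS must choose a test whose hits are exactly one longest column. The adversary answers $0$, leaving whole columns of lengths $\ell_1,\dots,\ell_{r-1}$. After $G-1$ queries, one column with $c$ candidates remains. Hence GBS uses at least $G$ queries.

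Finally, the recurrence gives $L_g+c-1\le\frac{c}{c-1}(L_{g-1}+c-1)$. It follows that $n=cL_G\le c^2e^{G/(c-1)}$, and so
$$G\ \ge\ (c-1)\ln(n/c^2)\ \ge\ 2^{d-7}\ln(n/4^d).$$
The value of $n$ is unbounded as $G$ grows, and for $n\ge16^d$ the right side is at least $2^{d-8}\ln n$. This proves part 1. ∎

#### 6.4.4 Number of shapes and number of pieces

The linear dependence on $m$ in Corollary 4.1 is necessary. The $m$ lattice-convex objects $\{(0,0),(1,i)\}$, $1\le i\le m$, require $m-1$ queries.

The parabola in Section 2 is a union of $k=n$ singletons and requires $k-1$ queries. So the split constant in Theorem 4.3 must decay at least as fast as $1/k$. The same example shows that unions cannot be replaced by set differences. Removing all vertices from a lattice-convex set leaves a lattice-convex set, so the parabola is a difference of two lattice-convex sets.
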